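\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\cond}{\succeq}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\dimp}{\Leftrightarrow}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\Mf}{\mathcal{M}_f}
\newcommand{\Lun}{\mathcal{L}_{\mathrm{uniq}}}
\newcommand{\Lex}{\mathcal{L}^{+}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\ts}[1]{\|#1\|}

\begin{document}

\title{How Much Disjunction Do Counterfactual Proofs Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern showed that a counterfactual formula whose antecedents are all
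conjunctions of atoms may be provable only by way of disjunctive
antecedents. I ask how many disjuncts such a detour can require. In the
system that he used, Burgess's logic of partially ordered worlds, the answer
is nearly the largest possible. Over $n$ binary variables, every proof may
need an antecedent with $\Omega(2^n/n^3)$ disjuncts, or with that many gates
if antecedents are written as circuits. A formula with $m$ conditionals may
need $2^{\Omega(m)}$ inequivalent antecedents with $\Omega(m)$ disjuncts
each. These bounds survive the addition of any finite set of valid unnested
axiom schemes, and once one familiar scheme is added, both bounds in $m$ are
tight. By contrast, two disjuncts suffice for formulas of the same kind in
suitable axiomatizations of the logics of Stalnaker and Lewis, where
closeness is total. With the added scheme, two also suffice to refute any
finite causal model that has no closest-world representation.
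\end{abstract}

\section{Introduction}

A causal model tells us what would happen if some variables were set to given
values. The antecedents that it interprets are therefore conjunctions, such
as $X=0\land Y=1$. The closest-world semantics of \citet{Stalnaker} and
\citet{Lewis} interprets every antecedent. To compare the two, we need to
know how the laws for complex antecedents constrain the simple ones.

\citet{GP} set aside the axiom about disjunctive antecedents, on the grounds
that their language could not express it. \citet{Halpern} showed that this
cannot be done. The formula
\begin{equation}\label{eq:halpern}
\begin{array}{l}
[X_1=1](X_2=1\land X_3=0)\ \land\ [X_2=1](X_3=1\land X_1=0)\\
\qquad\land\ [X_3=1](X_1=1\land X_2=0)
\end{array}
\end{equation}
holds in a causal model where every intervention has a unique solution. That
model obeys all the closest-world axioms that can be stated without
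disjunctive antecedents. Yet the negation of (\ref{eq:halpern}) is provable
in $\AX$, his version of the system of \citet{Burgess}. The proof passes
through the antecedent $X_1=1\lor X_2=1\lor X_3=1$, using the axiom A4 for
reasoning by cases.

So one disjunct is not enough, and for this formula three are. We might hope
that the argument of Galles and Pearl can be repaired cheaply, by checking
the axioms on antecedents with a few disjuncts, or at worst on antecedents of
polynomial size. In this paper I show that, for $\AX$, no such repair is
possible.

Over $n$ binary variables, there is a conjunction of conditionals of the form
$[\vec X=\vec x](Y=y)$ that can be refuted, but only with the help of an
antecedent having $\Omega(2^n/n^3)$ disjuncts (Theorem~\ref{thm:n}). No
proposition needs more than $2^n$. A better notation does not help, since the
same bound holds for circuit size. If we count conditionals rather than
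variables, then there is a Boolean combination of $m$ such conditionals whose
proofs all use $2^{\Omega(m)}$ instances of A4, each involving an antecedent
with $\Omega(m)$ disjuncts (Theorem~\ref{thm:m}). Proofs are allowed to use
arbitrary tautologies and nested conditionals. The bounds on antecedents are
also not an accident of Burgess's choice of axioms: they hold for every
finite list of valid unnested schemes.

I then show where these bounds stop. The $2^{\Omega(m)}$ bound on the number
of antecedents is tight, and so is the $\Omega(m)$ bound on disjuncts once a
standard theorem of $\AX$, called A8 below, is taken as an axiom. The system
$\AX$ allows two worlds to be incomparable in closeness. If closeness is
total, as it is for Stalnaker and Lewis, then two disjuncts are enough. With
A8, two are also enough to refute any causal model that has no closest-world
representation. Thus Halpern's method, which uses a causal model as the
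countermodel, cannot give a lower bound larger than two for that system.

The closest earlier work concerns the conditions that have to be added when
disjunction is absent altogether. \citet{KLM} introduced the Loop rule for
this setting, and \citet{GS} showed that cumulativity splits into infinitely
many inequivalent conditions if antecedents are not closed under unions. On
the causal side, \citet{ZLD} showed that unique solutions do not exclude
cycles of counterfactual dependence of length greater than two, and
\citet{Zhang} and \citet{FZ} characterized the causal models that are
Lewisian in various senses. As far as I know, no lower bound beyond two was
known for the number of disjuncts that a proof needs. Exponential lower
bounds on the number of lines in modal proofs are due to \citet{Hrubes} (see
also \citealp{Jerabek}). They rest on monotone circuit complexity, and do not
address the complexity of antecedents. The argument here uses expansion of
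graphs instead.

Section~\ref{sec:review} fixes the definitions. The lower bounds are proved
in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.
Section~\ref{sec:discussion} discusses what remains open. A lemma about
graphs is proved in the appendix.

\section{Causal models and counterfactual structures: a review}
\label{sec:review}

I follow \citet{Halpern}, except that the exogenous variables are given fixed
values and suppressed.

\subsection{Causal models}

Fix finitely many variables, each with a finite range, and let $W$ be the set
of assignments of values to them. The primitive propositions have the form
$X=x$. Formulas are built from these using the Boolean connectives and the
conditional $\cond$. A formula with no conditional is \emph{Boolean}, and I
identify it with a subset of $W$. A \emph{term} is a possibly empty
conjunction of primitive propositions about distinct variables. For a term
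$F$, I also write $F\cond B$ as $[F]B$. The language $\Lex$ consists of the
Boolean combinations of formulas $[F]B$, where $F$ is a term and $B$ is
Boolean. In the sublanguage $\Lun$, each $B$ must be a primitive proposition.

A \emph{causal model} $T$ has, for each variable $X$, an equation that gives
$X$ as a function of the other variables. For a term $F$, let $\Sol(F)$ be
the set of assignments in $F$ that satisfy the equations of all the variables
not fixed by $F$. Then $[F]B$ is true in $T$ if $\Sol(F)\subseteq B$.

\subsection{Counterfactual structures}

A \emph{counterfactual structure} has a finite set of worlds, each of which
interprets the primitive propositions. Each world $w$ has a reflexive and
transitive closeness relation on some set of worlds that includes $w$, with
$w$ strictly closer than all the others. The formula $\phi\cond\psi$ is true
at $w$ if $\psi$ holds at all the $\phi$-worlds that are minimal in this
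relation. Let $\Mf$ be the class of \emph{full} structures: every world
carries an assignment in $W$, and every assignment occurs among the worlds
ordered by any given $w$. Several worlds may carry the same assignment.

\paragraph{Axioms.}
The system $\AX$ has the following axioms.
\begin{itemize}
\item[A0.] All instances of propositional tautologies.
\item[A1.] $\phi\cond\phi$.
\item[A2.] $((\phi\cond\psi_1)\land(\phi\cond\psi_2))\rimp
  (\phi\cond(\psi_1\land\psi_2))$.
\item[A3.] $((\phi_1\cond\phi_2)\land(\phi_1\cond\psi))\rimp
  ((\phi_1\land\phi_2)\cond\psi)$.
\item[A4.] $((\phi_1\cond\psi)\land(\phi_2\cond\psi))\rimp
  ((\phi_1\lor\phi_2)\cond\psi)$.
\item[A5.] $\neg(\true\cond\false)$.
\item[A6.] $\phi\rimp(\psi\dimp(\phi\cond\psi))$.
\end{itemize}
I also count as part of $\AX$ Halpern's axioms V1 and V2, which say that each
variable has exactly one value, and V3, which is $\neg[F]\false$ for every
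term $F$. The rules are modus ponens and the following two.
\begin{itemize}
\item[RA1.] From $\phi\dimp\phi'$ infer $(\phi\cond\psi)\rimp(\phi'\cond\psi)$.
\item[RA2.] From $\psi\rimp\psi'$ infer $(\phi\cond\psi)\rimp(\phi\cond\psi')$.
\end{itemize}
Three more schemes are needed for the upper bounds.
\begin{itemize}
\item[A7.] $(\phi\cond(\psi_1\lor\psi_2))\rimp
  ((\phi\cond\psi_1)\lor(\phi\cond\psi_2))$.
\item[A8.] $((\phi\land\chi)\cond\psi)\rimp(\phi\cond(\chi\rimp\psi))$.
\item[A9.] $((\phi\cond\psi)\land\neg(\phi\cond\neg\chi))\rimp
  ((\phi\land\chi)\cond\psi)$.
\end{itemize}
A8, which is the rule S of \citet{KLM}, is valid in all counterfactual
structures. A7 is valid if the closeness relations are linear orders
(Stalnaker), and A9 is valid if they are total preorders (Lewis).

A \emph{schematic system} is obtained from $\AX$ by replacing A1--A6 with any
finite list of schemes. Each scheme must be a formula in propositional
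letters, without nested conditionals, that is valid in all counterfactual
structures for those letters. Arbitrary formulas, nested or not, may be
substituted for the letters. The \emph{principal antecedents} of an instance
are the formulas that the antecedents of the scheme become under the
substitution. The \emph{arity} of the system is the largest number of
different antecedents in one scheme. Both $\AX$ and $\AX+\mathrm{A8}$ are
schematic systems of arity 3.

\paragraph{Width.}
Antecedents in a proof may themselves contain conditionals, so we need a way
to measure these too. Fix a structure $M_0\in\Mf$ whose set of worlds is $W$
and whose closeness relations are linear orders. Let $\ts{\alpha}\subseteq W$
be the \emph{truth set} of $\alpha$ in $M_0$. For Boolean $\alpha$, this is
the usual set of assignments. The \emph{width} of $\alpha$, or of the set
$\ts{\alpha}$, is the least number of terms whose union is $\ts{\alpha}$. A
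formula of width greater than $k$ is not equivalent in $\Mf$ to a disjunction
of $k$ terms, and formulas with different truth sets are not equivalent in
$\Mf$. The width of a proof is the largest width of an antecedent that occurs
in it.

\section{Proofs that need many disjuncts}\label{sec:lower}

The formulas that I use describe a directed graph on assignments, and say
that every point of the graph has a successor that is closer than it is. This
cannot be true of all the points. However, if the graph is strongly
connected, then it can be true of all the points but one, and the exception
can be placed anywhere. If the graph is also hard to cut, then an antecedent
that covers only a small part of it has the same closest assignments for most
choices of the exception. A proof that uses only such antecedents never finds
the contradiction.

Let $G$ be a subgraph of the cube $\{0,1\}^d$, with vertex set $V$ of size
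$N$. Suppose that its edges are colored with the integers modulo $q$, where
$q=2^b\ge4$, so that adjacent edges have different colors. Let $x^p$ be the
neighbor of $x$ along the edge of color $p$; if there is no such edge, let
$x^p=x$. Fix a cyclic Gray code, that is, a bijection
$g:\mathbb Z_q\to\{0,1\}^b$ such that $g(p)$ and $g(p+1)$ differ in exactly
one coordinate $j(p)$.

There are $d+b+1$ binary variables, $X_1,\dots,X_d$, $P_1,\dots,P_b$, and
$Z$. I write $(x,p,z)$ for the assignment $\vec X=x$, $\vec P=g(p)$, $Z=z$.
For $K\subseteq V$ and $A\subseteq W$, let
\[
L(K)=K\times\mathbb Z_q\times\{1\},\qquad
\pi(A)=\{x:(x,p,z)\in A\mbox{ for some }p,z\}.
\]
If $e$ is $\{x\}$ or $\{x,x^p\}$, then $F(e,p)=e\times\{p,p+1\}\times\{1\}$
is a term. Define
\[
\sigma(e,p)=[F(e,p)]\bigl(P_{j(p)}=g(p+1)_{j(p)}\bigr),\qquad
\ell(x)=[\vec X=x\land\vec P=g(0)](Z=0).
\]
Thus $\sigma(e,p)$ says that the closest worlds in $F(e,p)$ have second
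component $p+1$. The formula $\ell(x)$ serves only as a flag for the vertex
$x$. For nonempty $K\subseteq V$, let
\[
\phi_K=\bigwedge_{x\in K,\ p\in\mathbb Z_q}\sigma(\{x,x^p\}\cap K,\,p).
\]
The next formula deals with all the sets $K$ at once, by letting the flags
choose one:
\[
\psi_G=\Bigl(\bigvee_{x\in V}\ell(x)\Bigr)\land
\bigwedge_{x\in V,\ p\in\mathbb Z_q}
\Bigl(\ell(x)\rimp\bigl(\sigma(\{x\},p)\lor
(\ell(x^p)\land\sigma(\{x,x^p\},p))\bigr)\Bigr).
\]
Both formulas are in $\Lun$. Each has $O(qN)$ occurrences of conditionals, of
which at most $(2q+1)N$ are different.

\begin{proposition}\label{pro:valid}
$\neg\phi_K$ and $\neg\psi_G$ are valid in $\Mf$.
\end{proposition}

\begin{proof}
Suppose that $\phi_K$ or $\psi_G$ holds at a world $w$. In the second case,
let $K$ be the nonempty set of $x\in V$ such that $\ell(x)$ holds at $w$. In
both cases, for all $x\in K$ and all $p$, some $\sigma(e,p)$ with
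$x\in e\subseteq K$ holds at $w$. By fullness, there is a closest world to
$w$ in $L(K)$. Let its assignment be $(x,p,1)$, and take $e$ as above. Since
$(x,p,1)\in F(e,p)\subseteq L(K)$, this world is also a closest world in
$F(e,p)$. That contradicts $\sigma(e,p)$.
\end{proof}

Both negations are therefore provable in $\AX$; see Theorem~\ref{thm:upper}.

Let $s\ge2$ and $t\ge3$ be integers. Say that $G$ is \emph{$(s,t)$-robust}
if, for every set $R$ of at most $2s$ vertices, $G-R$ has a connected
component with more than $(1-1/t)N$ vertices. This component is unique; call
its vertex set $C(R)$. If $R\subseteq R'$ and $|R'|\le2s$, then
$C(R')\subseteq C(R)$. (So $C$ is a haven in the sense of \citet{ST}.)

Suppose that $G$ is $(s,t)$-robust, and fix $D\subseteq V$ with $|D|\le s$.
Let $K=C(D)$ and $L=L(K)$. Call a set $A\subseteq W$ \emph{large} if
$A\subseteq L(V)$ and $|\pi(A)|>s$. I now construct an interpretation $I_D$
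in which the axioms can fail only on large subsets of $L$.

Let $\Gamma$ be the directed graph on $L$ with an arc from $(x,p,1)$ to
$(y,p+1,1)$ for each $y\in\{x,x^p\}\cap K$. If $C\subseteq K$ induces a
connected subgraph of $G$, then $L(C)$ induces a strongly connected subgraph
of $\Gamma$. Indeed, each $L(\{x\})$ is a directed cycle, and an edge $xy$
within $C$ gives arcs in both directions between $L(\{x\})$ and $L(\{y\})$.
In particular, $\Gamma$ is strongly connected. For $A\subseteq L$ with
$|\pi(A)|\le s$, put
\[
H(A)=L\bigl(C(D\cup\pi(A))\bigr).
\]
This is a strongly connected subset of $L$ that is disjoint from $A$.

The worlds of $I_D$ are the elements of $W$ and one more world $o$, which
carries the assignment $(\vec 0,1,0)$. Each world $v$ has a selection
function $c_v$ on sets of worlds. Writing $\ts{\alpha}_D$ for the set of
worlds of $I_D$ where $\alpha$ is true, I take $\alpha\cond\beta$ to be true
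at $v$ if $c_v(\ts{\alpha}_D)\subseteq\ts{\beta}_D$. The Boolean connectives
are classical.

For $v\in W$, let $c_v(A)$ consist of the element of $A\cap W$ closest to $v$
in $M_0$, if there is one. By induction on formulas,
\begin{equation}\label{eq:same}
\ts{\alpha}_D\cap W=\ts{\alpha}.
\end{equation}
To define $c_o$, fix a linear order $<$ on $W$ in which the assignments with
$Z=1$ precede those with $Z=0$. There are four cases.
\begin{enumerate}
\item[(i)] If $o\in A$, then $c_o(A)=\{o\}$.
\item[(ii)] If $o\notin A$ and $A\not\subseteq L$, then $c_o(A)$ consists of
the $<$-least element of $A-L$.
\item[(iii)] If $A\subseteq L$ and $A$ is not large, then $c_o(A)$ is the set
of $a\in A$ from which some path in $\Gamma$ reaches $H(A)$ without meeting
$A$ again.
\item[(iv)] If $A\subseteq L$ and $A$ is large, then $c_o(A)=A$.
\end{enumerate}
Say that a formula \emph{holds throughout} $I_D$ if it is true at every
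world.

\begin{lemma}\label{lem:model}
\mbox{}
\begin{enumerate}
\item[(a)] $\phi_K$ and $\psi_G$ are true at $o$.
\item[(b)] A0 and V1--V3 hold throughout $I_D$, and the three rules preserve
this property.
\item[(c)] An instance of a valid unnested scheme with at most $t$
antecedents holds throughout $I_D$, unless it has a principal antecedent
$\alpha$ such that $\ts{\alpha}$ is a large subset of $L$.
\item[(d)] All instances of A1--A3, A5, and A6 hold throughout $I_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The antecedent of $\ell(x)$ is true exactly at $(x,0,0)$ and $(x,0,1)$,
so case (ii) applies. It selects $(x,0,0)$ if $x\in K$, and $(x,0,1)$
otherwise. Hence $\ell(x)$ is true at $o$ iff $x\in K$. Now let $x\in K$ and
$e=\{x,x^p\}\cap K$. Since $|e|\le2\le s$, case (iii) applies to $F(e,p)$.
Every arc that starts in $e\times\{p\}\times\{1\}$ ends in $F(e,p)$, so no
point of $e\times\{p\}\times\{1\}$ is selected. Thus $\sigma(e,p)$ is true at
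$o$, and both formulas follow.

(b) The claims about A0, V1, V2, and the rules are immediate from the form of
the semantics. For V3, it suffices to check that $c_o(A)\ne\emptyset$ when
$A$ is nonempty and falls under (iii). Since $\Gamma$ is strongly connected,
there is a path from $A$ to $H(A)$. Its last point in $A$ is selected.

(c) Consider a world $v$. Suppose that we can find a finite partial order $Q$
with a least element, and a map $\lambda$ from $Q$ to the worlds of $I_D$
that sends the least element to $v$, such that
\begin{equation}\label{eq:unfold}
c_v(A)=\lambda\bigl(\min\lambda^{-1}(A)\bigr)
\end{equation}
whenever $A=\ts{\alpha}_D$ for a principal antecedent $\alpha$. Here $\min$
denotes the set of minimal elements. Make $Q$ into a counterfactual
structure. The least element uses the order of $Q$, and every other element
uses some linear order that begins with itself. A letter of the scheme is
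true at $y\in Q$ if the formula substituted for it is true at $\lambda(y)$.
The scheme is unnested, so by (\ref{eq:unfold}) its truth value at the least
element is that of the instance at $v$. Since the scheme is valid, the
instance is true at $v$.

For $v\in W$, take $Q$ to be $W$ with the order of $v$ in $M_0$, and let
$\lambda$ be the inclusion. It remains to treat $v=o$. By (\ref{eq:same}) and
the hypothesis, none of the relevant sets $A$ falls under (iv). At most $t$
of them fall under (iii), and for each of these, $C(D\cup\pi(A))$ omits fewer
than $N/t$ vertices. So some point $r\in L$ belongs to $H(A)$ for all of
them.

Let $Q$ consist of $o$ at the bottom, then the elements of $W-L$ in the order
$<$, and above these the simple directed paths in $\Gamma$ that end at $r$.
One path is below another if it is a final segment of the other. Let
$\lambda$ send a path to its starting point and fix the remaining elements.
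Then (\ref{eq:unfold}) is clear in cases (i) and (ii). In case (iii), the
minimal elements of $\lambda^{-1}(A)$ are the paths to $r$ that start in $A$
and do not meet $A$ again. The set $H(A)$ contains $r$, is strongly
connected, and is disjoint from $A$. Hence a point of $A$ can reach $r$
without meeting $A$ again iff it can reach $H(A)$ in this way. This gives
(\ref{eq:unfold}).

(d) At worlds in $W$, the argument for (c) needs no hypothesis on the
antecedents. At $o$, A1 holds because $c_o(A)\subseteq A$, A2 holds for every
selection function, and A5 and A6 follow from (i). For A3, we must show that
$c_o(A)\subseteq B$ implies $c_o(A\cap B)\subseteq c_o(A)$. In cases (i) and
(ii), the same single world is selected from $A$ and from $A\cap B$. In case
(iv), $A\cap B=A$. In case (iii), neither $A$ nor $A\cap B$ is large, and (c)
applies.
\end{proof}

Taking $D=\emptyset$ already shows that a proof needs a large antecedent. But
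a large set may have a short description. The next step is to choose $D$ at
random, so that no large set with a short description lies inside $L$. This
adapts the method of random restrictions from the study of resolution
\citep{BP}. The flags in $\psi_G$ are a form of the relativization of
\citet{DR}.

\begin{proposition}\label{pro:main}
Let $G$ be $(s,t)$-robust, and fix a schematic system of arity at most $t$.
\begin{enumerate}
\item[(a)] Let $\A$ be a family of subsets of $W$ with fewer than
$\exp(s^2/N)$ large members. There is a nonempty $K\subseteq V$ such that
every proof of $\neg\phi_K$ or of $\neg\psi_G$ uses an axiom with a principal
antecedent whose truth set is large and is not in $\A$.
\item[(b)] In every proof of $\neg\psi_G$, the principal antecedents of the
axioms used have at least $\exp(s^2/N)$ different large truth sets.
\end{enumerate}
For $\AX$, both claims remain true if only instances of A4 are considered.
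\end{proposition}

\begin{proof}
Form $D$ by drawing $s$ vertices uniformly and independently. If $A$ is
large, then the probability that $D$ misses $\pi(A)$ is at most
$(1-s/N)^s\le\exp(-s^2/N)$. So we can fix a $D$ that meets $\pi(A)$ for every
large $A\in\A$. Let $K=C(D)$. Since $K$ is disjoint from $D$, no large member
of $\A$ is a subset of $L(K)$.

If a proof uses no axiom of the kind described in (a), then all its lines
hold throughout $I_D$, by Lemma~\ref{lem:model}(b) and (c). By
Lemma~\ref{lem:model}(a), it proves neither $\neg\phi_K$ nor $\neg\psi_G$.
For $\AX$, Lemma~\ref{lem:model}(d) shows that only the instances of A4
matter. This proves (a). If some proof violated (b), we could contradict (a)
by taking $\A$ to be the family of truth sets counted in that proof.
\end{proof}

We need two families of robust graphs. The following lemma is derived in the
appendix from known isoperimetric inequalities.

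\begin{lemma}\label{lem:graphs}
Fix $t\ge3$.
\begin{enumerate}
\item[(a)] For all sufficiently large $d$, the $d$-cube is $(s,t)$-robust
with $s=\Omega(2^d/\sqrt d)$.
\item[(b)] For all sufficiently large even $d$, the $d$-cube has an
$(s,t)$-robust subgraph with $5d/2$ vertices and $s=\Omega(d)$. Its edges can
be properly colored with four colors, and its vertices all have Hamming
weight 1 or 2.
\end{enumerate}
\end{lemma}

In the next theorem, a circuit is a Boolean circuit with gates of fan-in at
most two, and a primitive proposition counts as one symbol.

\begin{theorem}\label{thm:n}
For every schematic system there is a $\gamma>0$ with the following property.
For all sufficiently large $n$, there are formulas $\phi,\psi\in\Lun$ over
$n$ binary variables, of length $O(n2^n)$, whose negations are valid in
$\Mf$, such that
\begin{enumerate}
\item[(a)] $\phi$ is a conjunction of conditionals, and every proof of
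$\neg\phi$ contains an antecedent whose truth set has width and circuit size
greater than $\gamma2^n/n^3$;
\item[(b)] every proof of $\neg\psi$ contains at least $2^{\gamma2^n/n^2}$
pairwise inequivalent antecedents.
\end{enumerate}
For $\AX$, these are principal antecedents of instances of A4.
\end{theorem}

\begin{proof}
Let $t\ge3$ bound the arity. Put $b=\lceil\log_2n\rceil$ and $d=n-b-1$, and
let $G$ be the $d$-cube, with its edges colored by direction. Then
$qN=2^{n-1}$, which gives the bound on length, and $N\ge2^n/(4n)$. By
Lemma~\ref{lem:graphs}(a),
\[
s^2/N=\Omega(2^d/d)=\Omega(2^n/n^2).
\]
So (b) follows from Proposition~\ref{pro:main}(b), with $\psi=\psi_G$.

For (a), let $k=\lfloor\gamma2^n/n^3\rfloor$, and let $\A$ consist of the
sets that have width at most $k$ or a circuit with at most $k$ gates. There
are at most $(3^n+1)^k$ sets of the first kind and $2^{O(k\log(k+n))}$ of the
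second, so $|\A|=2^{O(nk)}$. This is less than $\exp(s^2/N)$ if $\gamma$ is
small enough. Take $\phi=\phi_K$, with $K$ given by
Proposition~\ref{pro:main}(a). Validity follows from
Proposition~\ref{pro:valid}.
\end{proof}

Every subset of $W$ has width at most $2^n$, and there are $2^{2^n}$ subsets.
Thus the bound in (a) and the exponent in (b) are optimal up to polynomial
factors in $n$. In terms of the number of conditionals, we can remove even
these factors.

\begin{theorem}\label{thm:m}
For every schematic system there is a $\gamma>0$ with the following property.
For all sufficiently large $m$, there are formulas $\phi,\psi\in\Lun$ over at
most $m$ binary variables, each with at most $m$ different conditionals,
whose negations are valid in $\Mf$, such that
\begin{enumerate}
\item[(a)] $\phi$ is a conjunction of conditionals, and every proof of
$\neg\phi$ has width greater than $\gamma m$;
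\item[(b)] every proof of $\neg\psi$ contains at least $2^{\gamma m}$
pairwise inequivalent antecedents, each of width greater than $\gamma m$.
\end{enumerate}
For $\AX$, these are principal antecedents of instances of A4, so a proof of
$\neg\psi$ uses A4 at least $2^{\gamma m}/3$ times.
\end{theorem}

\begin{proof}
Take $G$ from Lemma~\ref{lem:graphs}(b), with $q=4$ and $d$ the largest even
number such that $9N=45d/2\le m$. Then $s$ and $s^2/N$ are both $\Omega(m)$.
If a term $F$ is contained in $L(V)$, then $\pi(F)$ is a subcube whose points
all have weight 1 or 2. A subcube of dimension two or more has points of
three different weights, so $|\pi(F)|\le2$. Hence every large set has width
greater than $s/2$. Now use Proposition~\ref{pro:valid}, together with
Proposition~\ref{pro:main}(a) for $\A=\emptyset$ and
Proposition~\ref{pro:main}(b).
\end{proof}

\section{Proofs that need few disjuncts}\label{sec:upper}

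In this section the variables have arbitrary finite ranges. Let $\A$ be a
family of subsets of $W$. An \emph{$\A$-proof} is a proof without nested
conditionals whose antecedents all belong to $\A$. A \emph{choice} on $\A$
consists of an assignment $w$ and a set $c(A)\subseteq A$ for each $A\in\A$.
It must satisfy the following conditions whenever the arguments of $c$ are in
$\A$. They are numbered to match the axioms.
\begin{itemize}
\item[S3.] If $c(A)\subseteq B\subseteq A$, then $c(B)\subseteq c(A)$.
\item[S4.] $c(A\cup B)\subseteq c(A)\cup c(B)$.
\item[S5.] If $F$ is a term, then $c(F)\ne\emptyset$.
\item[S6.] If $w\in A$, then $c(A)=\{w\}$.
\end{itemize}
By S3 and S5, $c(A)\ne\emptyset$ whenever $A$ contains a term that is in
$\A$; I use this fact freely. The additional axioms correspond to three
further conditions.
\begin{itemize}
\item[S7.] $|c(A)|\le1$.
\item[S8.] If $B\subseteq A$, then $c(A)\cap B\subseteq c(B)$.
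\item[S9.] If $B\subseteq A$ and $c(A)\cap B\ne\emptyset$, then
$c(B)\subseteq c(A)$.
\end{itemize}
A choice makes $A\cond B$ true if $c(A)\subseteq B$.

\begin{lemma}\label{lem:local}
Consider $\AX$ together with any of A7--A9. Suppose that the antecedents of
$\theta\in\Lex$ are in $\A$, and that $\theta$ has no $\A$-proof in this
system. Then $\theta$ is false under some choice on $\A$ that satisfies the
corresponding conditions among S7--S9.
\end{lemma}

\begin{proof}
Treat the primitive propositions and the unnested conditionals with
antecedents in $\A$ as propositional atoms. The formulas with $\A$-proofs are
closed under tautological consequence. By compactness, some truth assignment
to the atoms makes them all true and makes $\theta$ false. By V1 and V2, it
determines an assignment $w\in W$.

Every Boolean formula that is true throughout $W$ follows from V1 and V2. So,
by RA1 and RA2, the truth of $A\cond B$ depends only on the sets $A$ and $B$,
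and is preserved when $B$ grows. By A1 and A2, there is a least $B$ for which
it is true, and this set $c(A)$ is contained in $A$.

Now S5 follows from V3, and S6 from A6. For S3 and S9, use A3 and A9 with
$\psi=c(A)$. For S4, use A4 with $\psi=c(A)\cup c(B)$. For S8, use A8 with
$\psi=c(B)$. Finally, A7 says that $c(A)$ is not the union of two proper
subsets, which is S7.
\end{proof}

In each of the next three proofs, I build a closeness relation for one world.
The other worlds can be given arbitrary linear orders that begin with
themselves.

The first result matches Theorem~\ref{thm:m}. Its proof follows the usual
construction of small models from chains \citep{LM,FH}, keeping track of the
antecedents used.

\begin{theorem}\label{thm:upper}
Suppose that $\theta\in\Lex$ has $m$ different conditionals and is valid in
$\Mf$. Then $\theta$ has a proof in $\AX$ with at most $(m+1)2^m$
inequivalent antecedents. It also has a proof in $\AX+\mathrm{A8}$ of width
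at most $m$, with at most $2^m$ inequivalent antecedents.
\end{theorem}

\begin{proof}
Let the conditionals be $[F_i]B_i$ for $1\le i\le m$. Put $E_i=F_i-B_i$ and
$U_J=\bigcup_{j\in J}F_j$. For $\AX+\mathrm{A8}$, let $\A$ consist of the
sets $U_J$. For $\AX$, add the sets $U_J-E_j$. By Lemma~\ref{lem:local}, it
suffices to show that every choice $(w,c)$ of the relevant kind agrees on
these conditionals with a world of a full structure.

Let $I=\{i:c(F_i)\subseteq B_i\}$. Then
\begin{equation}\label{eq:avoid}
c(U_J)\cap E_j=\emptyset\quad\mbox{for all }j\in I\cap J.
\end{equation}
This follows from S8, or from S4 applied to $U_J=F_j\cup(U_J-E_j)$.

Call a list of distinct assignments \emph{safe} if it begins with $w$ and,
for each $i\in I$, its first member in $F_i$ (if any) is in $B_i$. By S6, the
list consisting of $w$ alone is safe. Given a safe list, let $J$ be the set
of $j\in I$ such that the list misses $F_j$. If $J\ne\emptyset$, then
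appending an element of $c(U_J)$ makes $J$ smaller, and keeps the list safe
by (\ref{eq:avoid}). If $J=\emptyset$, we can append anything. So every safe
list extends to a safe enumeration of $W$.

For each $k\notin I$, there is a safe list whose first member in $F_k$ lies
in $E_k$. If $w\in F_k$, then $w$ alone will do, by S6. Otherwise, start with
$w$ and repeat the following step, with $J$ as above and $U=U_{J\cup\{k\}}$.
If $c(U)\not\subseteq F_k$, append an element of $c(U)-F_k$, which makes $J$
smaller. If $c(U)\subseteq F_k$, then $c(F_k)\subseteq c(U)$ by S3; append an
element of $c(F_k)-B_k$ and stop. Each step preserves safety, by
(\ref{eq:avoid}).

Extend each of these lists to a safe enumeration. (If there is no
$k\notin I$, take any one safe enumeration.) View the enumerations as
disjoint chains of worlds, and identify their first elements. At the
resulting least world, $[F_i]B_i$ holds exactly when $i\in I$.
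\end{proof}

If closeness is total, much less is needed. The ranking in the next proof is
in the spirit of \citet{Richter}; the point is that unions of two terms are
enough to show that it works.

\begin{theorem}\label{thm:total}
If $\theta\in\Lex$ is valid in all full structures whose closeness relations
are linear orders (resp., total preorders), then $\theta$ has a proof of
width at most 2 in $\AX+\mathrm{A7}$ (resp., $\AX+\mathrm{A8}+\mathrm{A9}$).
\end{theorem}

\begin{proof}
Let $\F$ consist of $W$ and the antecedents of $\theta$, and let $\A$ consist
of the sets $F\cup(F'\cap F'')$ with $F,F',F''\in\F$. These sets have width
at most 2. By Lemma~\ref{lem:local}, it suffices to match every choice
$(w,c)$ of the relevant kind with an ordering. Each $c(A)$ is nonempty. Using
S3 and S7, or S8 and S9, we get
\begin{equation}\label{eq:arrow}
\mbox{if $B\subseteq A$ and $c(A)$ meets $B$, then }c(B)=c(A)\cap B.
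\end{equation}
For $F,F'\in\F$, write $F\to F'$ if $c(F)$ meets $F'$.

I claim that if $F$ is reachable from $F_0$, then $c(F_0\cup F)$ meets $F$.
This is clear for $F=F_0$. Suppose that it holds for $F$, and let
$u\in c(F)\cap F'$. Put $B=F_0\cup(F\cap F')$. By (\ref{eq:arrow}),
$u\in c(F_0\cup F)$, and hence $u\in c(B)$. If $c(F_0\cup F')$ missed $F'$,
it would be a nonempty subset of $F_0\subseteq B$. Then (\ref{eq:arrow})
would give $u\in c(B)\subseteq c(F_0\cup F')$, although $u\in F'$. This
proves the claim.

If $F$ and $F'$ are reachable from each other, then $c(F\cup F')$ meets both,
so (\ref{eq:arrow}) gives
\begin{equation}\label{eq:scc}
c(F')\cap F\subseteq c(F).
\end{equation}
Give the strongly connected components of $\to$ distinct integer ranks
$\rho$, so that $F'\to F$ implies $\rho(F)\le\rho(F')$. Let the rank of an
assignment $v$ be the least $\rho(F')$ such that $v\in c(F')$, or $\infty$ if
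there is no such $F'$. If $v\in F\cap c(F')$, then $F'\to F$, so
$\rho(F')\ge\rho(F)$; and if equality holds, then $v\in c(F)$ by
(\ref{eq:scc}). It follows that the assignments of least rank in $F$ are
exactly those in $c(F)$. Taking $F=W$ shows that $w$ is the unique assignment
of least rank. This gives the required total preorder. Under S7, each $c(F)$
is a singleton, so we can break ties arbitrarily to get a linear order.
\end{proof}

Finally, I return to partial orders and consider what a causal model can
reveal. The model may have any number of solutions under an intervention. The
ordering in the proof is the analogue of the ordering by improving flips in a
CP-net \citep{CP}.

\begin{theorem}\label{thm:causal}
For every causal model $T$, either some world of a structure in $\Mf$
satisfies the same formulas of $\Lex$ as $T$, or some formula of $\Lex$ that
is false in $T$ has a proof of width at most 2 in $\AX+\mathrm{A8}$.
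\end{theorem}

\begin{proof}
Let $\delta$ be the conjunction of the formulas $[F]\Sol(F)$ and
$\neg[F](W-\{v\})$, for all terms $F$ and all $v\in\Sol(F)$. Then $\delta$ is
true in $T$. Let $\A$ consist of the unions of one or two terms, and suppose
that $\neg\delta$ has no $\A$-proof. Lemma~\ref{lem:local} gives a choice
$(w,c)$ that satisfies S8 and has $c(F)=\Sol(F)$ for every term $F$.

Write $v\leadsto v'$ if the equation of some variable fails at $v$, and $v'$
is obtained by giving that variable the value that its equation prescribes.
Let $\leadsto^*$ be the reflexive transitive closure. I claim that
\begin{equation}\label{eq:flip}
\mbox{if $u\leadsto^*v$, then }c(\{u,v\})=\{v\}.
\end{equation}
This is clear for a path of length zero. Suppose that $c(\{u,v\})=\{v\}$ and
that $v\leadsto v'$ by a change in $X$. Let $E$ be the term that fixes all
the variables other than $X$ as in $v$, so that $c(E)=\Sol(E)=\{v'\}$. Put
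$A=\{u\}\cup E$. If $u\in c(A)$, then S8 gives $u\in c(\{u,v\})$, so
$u=v\in E$. Thus $c(A)\subseteq E$ in any case, and S8 gives
$c(A)\subseteq\{v'\}$. By S3, $c(\{u,v'\})=\{v'\}$, which proves the claim.

By (\ref{eq:flip}), the relation $\leadsto^*$ is antisymmetric. Say that $v$
is at least as close as $u$ if $u\leadsto^*v$, and let $F$ be a term. If
$u\in F-\Sol(F)$, then $u\leadsto v$ for some $v\in F$, so $u$ is not minimal
in $F$. If $u\in\Sol(F)$ and $u\leadsto^*v\in F$, then S8 and (\ref{eq:flip})
give $u=v$. So the minimal elements of $F$ are exactly those of $\Sol(F)$. By
S6, $w$ is the only minimal element of $W$, and hence the least. With this
ordering, $w$ agrees with $T$ on $\Lex$.
\end{proof}

The proofs given by Theorems~\ref{thm:total} and~\ref{thm:causal} are
unnested, and for unnested proofs the bound 2 is optimal. In a causal model
with unique solutions, the solution for a term is also the solution for every
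smaller term that contains it. Hence $\Sol$ satisfies S3--S9 on terms, and
every line of an unnested proof of width at most 1 is true in the model.
Halpern's model for (\ref{eq:halpern}) therefore satisfies every formula that
has such a proof, although no world of a full structure satisfies
(\ref{eq:halpern}).

\section{Discussion}\label{sec:discussion}

How far were Galles and Pearl from a correct method? The answer depends on
what we assume about closeness. If it is total, they missed by one disjunct.
Suppose that a semantics for interventions extends to disjunctions of two
interventions, in a way that respects the axioms used in
Theorem~\ref{thm:total}. Then its verdicts on ordinary interventions come
from a closeness ordering.

If closeness is only partial, no comparable test works in general. The
interpretations $I_D$ used for Theorem~\ref{thm:n} respect the axioms on all
antecedents with at most $\gamma2^n/n^3$ disjuncts or gates. Yet no full
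structure agrees with them, even on conditionals of the form
$[\vec X=\vec x](Y=y)$ that leave at most two variables free.
Theorem~\ref{thm:causal} shows that structural equations never behave in this
way. The reason is visible in its proof: fixing all the variables but one
leaves exactly one solution, and that allows worlds to be compared two at a
time.

Some questions remain. For $\AX$ over $n$ binary variables, the worst-case
width lies between $\Omega(2^n/n^3)$ and $2^n$, and I do not know its exact
order. The lower bounds allow nested conditionals in proofs, but they do not
cover systems with nested axiom \emph{schemes} or with further rules, such as
substitution into theorems already proved. It would also be interesting to
know whether Theorem~\ref{thm:causal} survives if an equation may allow a
variable several values.

\appendix
\section{Proof of Lemma~\ref{lem:graphs}}

Put $\epsilon=1/(2t)$. In a graph with $M$ vertices, call a set $B$ of
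vertices \emph{balanced} if $\epsilon M\le|B|\le(1-\epsilon)M$. Its
\emph{boundary} is the set of vertices outside $B$ that have a neighbor in
$B$.

Suppose that $r\le M/2$ and that every balanced set has more than $r$
boundary vertices. Then deleting at most $r$ vertices leaves a component with
more than $(1-\epsilon)M$ vertices. For otherwise, either some component has
between $M/4$ and $(1-\epsilon)M$ vertices, or all components have fewer than
$M/4$ and some union of them has between $M/4$ and $M/2$. In both cases we
have a balanced set whose whole boundary was deleted, which is a
contradiction.

For (a), I use the theorem of \citet{Harper}. Among the subsets of the
$d$-cube of a given size, the boundary is minimized by a set that consists of
all the vectors of weight less than some $k$, together with some fraction $a$
of those of weight $k$. If this set is balanced, then $k=d/2+O(\sqrt d)$, so
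there are $\Omega(2^d/\sqrt d)$ vectors of weight $k$, and likewise of weight
$k+1$. The boundary contains a fraction $1-a$ of the former and, by double
counting, a fraction at least $a$ of the latter. So every balanced set has
$\Omega(2^d/\sqrt d)$ boundary vertices, and (a) follows from the previous
paragraph.

For (b), I use the existence of cubic expanders \citep{Bollobas}. There is an
$h>0$ such that, for all sufficiently large even $d$, some simple 3-regular
graph $G_0$ on $\{1,\dots,d\}$ has at least $h|B|$ edges leaving each set $B$
of at most $d/2$ vertices. A balanced set in $G_0$ then has at least
$h\epsilon d/3$ boundary vertices. So for some $s=\Omega(d)$, deleting at
most $2s$ vertices from $G_0$ leaves a component that omits fewer than
$\epsilon d$ vertices.

Let $G$ be obtained by subdividing each edge of $G_0$ once. Embed it in the
$d$-cube by sending the vertex $i$ to the unit vector $u_i$ and the midpoint
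of the edge $ij$ to $u_i+u_j$. It has $N=5d/2$ vertices, all of weight 1 or
2. Each of its edges meets three others, so four colors suffice.

Given a set $R$ of at most $2s$ vertices of $G$, replace each midpoint in $R$
by one end of its edge. This gives a set $R_0$ of at most $2s$ vertices of
$G_0$. Take the largest component of $G_0-R_0$, together with the midpoints
of its edges. This set is connected in $G-R$. It omits fewer than
$\epsilon d$ original vertices and fewer than $3\epsilon d$ midpoints. Since
$4\epsilon d=2d/t<N/t$, the graph $G$ is $(s,t)$-robust. \qed

\end{document}
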